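\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,framed}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bH}{{\mathsf H}}
\newcommand{\bD}{{\mathsf D}}
\newcommand{\bC}{{\mathsf C}}
\newcommand{\bQ}{{\mathsf Q}}
\newcommand{\bP}{\mathsf{Pr}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\enc}{\mathsf{Enc}}
\newcommand{\dec}{\mathsf{Dec}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Restricted Adversarial Wiretap Channels with Quantum Symbols: Polynomial Alphabets and the Large-Dimension Capacity of Depolarizing Noise}
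\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a restricted adversarial wiretap channel, the adversary adaptively selects a fraction $\rho$ of the components of a codeword, and can read and modify them. Over large alphabets a fraction $g=1-2\rho$ of the transmission can carry secret information. We study the cost of a finite alphabet when the message is quantum and the components are quantum systems of dimension $q$. Random codes reach the quantum Hamming bound, about $g\ln q-h(\rho)$ nats per component, and so need $q$ exponential in $1/g$.

We prove two main results. The first is an upper bound. For every $p<1/2$ we determine the quantum capacity of the depolarizing channel with parameter $p$, up to an additive term that vanishes as $q\to\infty$. It follows that for $\rho\le\rho^*=0.3178\ldots$ the adversarial channel has capacity $g\ln q-h(\rho)+o(1)$. The second result shows that this formula fails near $\rho=1/2$. For all sufficiently small $g$ and all $q\ge g^{-15}$, there are codes of rate $g(\ln q-\ln\frac1g-4\ln\ln\frac1g)$ whose error and leakage are exponentially small in the length. The leading term $g\ln\frac1g$ of this loss is optimal for large $q$, and the smallest dimension with positive capacity is polynomial in $1/g$. The codes are not explicit. They are secure when each Kraus operator of the attack acts on at most a fraction $\rho$ of the components, which includes adaptive corruption but not linear combinations of errors on different sets.
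\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} the wiretap models of Wyner \cite{W75} and of Ozarow and Wyner \cite{OW84}, Alice and Bob need no key because the eavesdropper has an incomplete view of the transmission. Wang and Safavi-Naini \cite{WS} made the adversary active. In their adversarial wiretap (AWTP) channel she reads a fraction $\rho_r$ of the codeword, and uses what she has seen to add errors to a fraction $\rho_w$. They showed that the secrecy capacity over large alphabets is $1-\rho_r-\rho_w$, so that reading a component and writing to it have the same price. In a {\em restricted} AWTP channel the read and write sets coincide, and codes are equivalent to symmetric 1-round protocols for secure message transmission (SMT) \cite{DDWY93}. They left open the construction of codes over alphabets of constant size.

Their codes use list decoding followed by authentication. Over a fixed alphabet, this method pays for not knowing {\em where} the errors are. The payment is the entropy $h(\rho_w)$ per component, and it does not shrink when the capacity does.

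The same obstacle arises when the components are quantum systems of dimension $q$. Restricted AWTP codes then become approximate quantum error correcting codes for adversarial errors \cite{CGS05}, and the condition $\rho<1/2$ becomes the no-cloning limit. List decoding and authentication again give efficient codes \cite{BGG24}. Haar random codes \cite{MTW25} reach the rate of the quantum Hamming bound,
\begin{equation}\label{eq_hamming}
\ln q-\rho\ln(q^2-1)-h(\rho)=(1-2\rho)\ln q-h(\rho)+O(q^{-2})
\end{equation}
nats per component. As the {\em gap} $g=1-2\rho$ tends to zero, (\ref{eq_hamming}) is positive only if $q=2^{\Omega(1/g)}$.

In this paper we ask whether the loss $h(\rho)$ belongs to the channel or only to these codes. For large $q$ the answer depends on $\rho$. The loss is unavoidable up to $\rho=0.3178\ldots$ Near $\rho=1/2$ the true loss is only $(1+o(1))\,g\ln\frac1g$, and an alphabet of size polynomial in $1/g$ is enough to attain it.

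\subsection{Our Results}

\subsubsection{Quantum AWTP Channels and Codes}
A codeword has $N$ components of dimension $q$. The adversary corrupts up to $\rho N$ of them adaptively, and applies any quantum operation to the corrupted components and her own memory. A code must deliver a quantum message intact and reveal nothing about it, up to a vanishing error. There is no shared key. We write $\bC(q,\rho)$ for the capacity in nats per component, with $q$ fixed and $N\to\infty$.

\subsubsection{Rate Upper Bound}
The adversary can simulate the depolarizing channel $\cD_{\rho,q}$, whose quantum capacity $\bQ$ is not known in general. We find this capacity in large dimension. For every $0<p<1/2$, as $q\to\infty$,
\begin{equation}\label{eq_intro_dep}
\bQ(\cD_{p,q})=(1-2p)\ln q-L(p)+o(1),
\end{equation}
where
\[
L(p)=\min_{0<v\le1}\Big\{(1-2p)\ln\frac1v+(1-p+pv)\,h\Big(\frac{pv}{1-p+pv}\Big)\Big\}
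\]
(Theorem \ref{the_upper}). The rate (\ref{eq_intro_dep}) is attained by a maximally mixed input on a subspace of dimension about $vq$. So the gain from entangling the inputs of different channel uses vanishes as $q\to\infty$. We have $L(p)=h(p)$ exactly when $p\le\rho^*$, where $\rho^*=0.3178\ldots$ solves $1-2p=p\ln\frac1p$.

\subsubsection{A Code Family over Polynomial Alphabets}
A fixed subspace in each component gives no protection against an adversary, because she can keep her errors inside it. We use instead a set of basis words in which the symbols allowed at a position depend on the symbols at many other positions. The adversary has read fewer than half of the word, so almost every symbol that she changes conflicts with symbols that she has not seen. Writing therefore reveals its own location. Reading without writing does not, but it does only half of the possible damage, and the other half pays for the unknown location. The code is a random subspace of the span of these words.

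We obtain an absolute constant $g_0>0$ such that for $g\le g_0$ and $q\ge g^{-15}$,
\begin{equation}\label{eq_intro_rate}
\bC(q,\rho)\ge g\Big(\ln q-\ln\frac1g-4\ln\ln\frac1g\Big),
\end{equation}
with error and leakage $e^{-\Omega(N)}$ (Theorem \ref{the_code}). For $q$ near $g^{-15}$, the Hamming rate (\ref{eq_hamming}) is negative.

\subsubsection{Secrecy Capacity}
The two results combine as follows (Theorem \ref{the_capacity}).
\begin{itemize}
\item For $\rho\le\rho^*$, the loss $g\ln q-\bC(q,\rho)$ tends to $h(\rho)$ as $q\to\infty$.
\item For $g\le g_0$, all limit points of the loss as $q\to\infty$ lie between $g\ln\frac1g$ and $g\ln\frac1g+4g\ln\ln\frac1g$.
\item For $g\le g_0$, the capacity is zero if $q<1/g$ and positive if $q\ge g^{-15}$.
\end{itemize}

\subsubsection{Relation with SMT}
For small $g$, 1-round quantum SMT with bounded transmission rate, against corruption of a fraction $(1-g)/2$ of the wires, needs $\Theta(\log\frac1g)$ qubits per wire. This size does not depend on the number of wires (Corollary \ref{cor_smt}).

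\subsection{Related Work}

The classical binary AWTP channel is studied in \cite{CW16}. For quantum components, Cr\'epeau, Gottesman and Smith \cite{CGS05} showed that approximate codes can correct $\lfloor(N-1)/2\rfloor$ errors, with $q$ exponential in $N$. Leung and Smith \cite{LS08} reached the Hamming rate for qubits using a short key. Bergamaschi, Golowich and Gunn \cite{BGG24} gave efficient keyless codes over constant alphabets, of size $2^{\mathrm{poly}(1/g)}$ at gap $g$.

The closest work is that of Ma, Tan and Wright \cite{MTW25}. They show that Haar random codes attain (\ref{eq_hamming}), which gives $q=2^{O(1/g)}$, and they conjecture that these codes are optimal. Their adversary may also form linear combinations of errors on different sets. Our upper bound applies to that adversary, and confirms the conjectured rate for $\rho\le\rho^*$ up to a term that vanishes as $q\to\infty$. Our construction is not claimed to resist that adversary, so it does not refute their conjecture. For exact codes, recent preprints establish the Hamming bound \cite{ZC26}.

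For the depolarizing channel, degenerate codes can improve on the hashing rate \cite{DSS98}, and a recent preprint \cite{LN26} determines the capacity at low noise. Fanizza, Kianvash and Giovannetti \cite{FKG20} studied large dimension (see also \cite{KFG22}). Their upper bound and the hashing bound place the loss between $\frac12h(2p)$ and $h(p)$. As far as we know this gap had not been closed before (\ref{eq_intro_dep}).

Our proofs use several existing ideas. The telescoping step of the upper bound gives the completely coherent information of Cross, Li and Smith \cite{CLS17}. We evaluate it with Frenkel's integral formula \cite{F23}, whose use for transferring classical inequalities to quantum states was developed by Hirche and Tomamichel \cite{HT24}. Shares that check one another go back to Rabin and Ben-Or \cite{RB89}, and Bishop, Pastro, Rajaraman and Wichs \cite{BPRW16} made the checks sparse and hid them from the adversary. Gaussian random codes appear in \cite{HSW08}. Our decoder adapts that of \cite{MTW25} to a degenerate code, and its analysis iterates the matrix Khintchine inequality as in \cite{HP93}.

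\subsection{Discussion and Future Work}

Our results concern quantum components and coinciding read and write sets. The codes are obtained by the probabilistic method, and we give no efficient encoder or decoder. The constant $g_0$ is very small, and neither it nor the exponent $15$ has been optimized. For fixed $\rho>\rho^*$ we determine the limiting loss of the depolarizing channel, but only bound that of the adversarial channel.

\vspace{1.5mm}
\noindent{\em Organization:} Section \ref{sec_pre} states the known results that we use, and Section \ref{sec_model} defines the model. The upper bound is proved in Section \ref{sec_bound} and the codes are constructed in Section \ref{sec_code}. Section \ref{sec_smt} treats SMT.

\section{Preliminaries}\label{sec_pre}

Entropies are in nats, and $h(x)=-x\ln x-(1-x)\ln(1-x)$. All Hilbert spaces have finite dimension. The von Neumann entropy is $\bH(\omega)=-\Tr\,\omega\ln\omega$, and the relative entropy is $\bD(\omega\|\sigma)=\Tr\,\omega(\ln\omega-\ln\sigma)$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the trace norm, and $X_+$ for the positive part of $X$. Tensor factors equal to the identity are often omitted.

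\subsubsection{Depolarizing Channel}
This channel acts on $\mathbb C^q$ by $\cD_{p,q}(\omega)=(1-p)\omega+pI/q$. Averaging over the $q^2$ Pauli (Weyl) operators replaces a system by $I/q$. This has two consequences. First, $\cD_{p,q}$ applies a non-identity Pauli operator with probability $w=p(1-q^{-2})$, and otherwise does nothing. Second, if $A$ has dimension $q$ then every state $\omega_{AF}$ satisfies
\begin{equation}\label{eq_twirl}
\omega_{AF}\le q^2\,(I/q)\otimes\omega_F .
\end{equation}
The quantum capacity of a channel is
\begin{equation}\label{eq_lsd}
\bQ=\sup_n\frac1n\max\big[\bH(B_1\cdots B_n)-\bH(E_1\cdots E_n)\big],
\end{equation}
where the maximum is over input states of $n$ uses, and $B_i$ and $E_i$ are the output and the environment of the $i$th use \cite{L97,D05}.

\begin{lemma}[\cite{FKG20}, Eqs.\ (11) and (15)]\label{le_known}
Let $p<1/2$ and $w=p(1-q^{-2})$. Then $\bQ(\cD_{p,q})\le\ln q-w\ln(q^2-1)-\frac12h(2w)$. For $p=\frac{q}{2(q+1)}$ we have $\bQ(\cD_{p,q})=0$.
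\end{lemma}

The second statement is the no-cloning bound.

\subsubsection{Integral Formula for Relative Entropy}

\begin{lemma}[\cite{F23}, in the form of \cite{HT24}]\label{le_frenkel}
For states $\omega$ and $\sigma$,
\[
\bD(\omega\|\sigma)=\int_1^\infty\Big(\frac{\Tr(\omega-r\sigma)_+}{r}+\frac{\Tr(\sigma-r\omega)_+}{r^2}\Big)dr .
\]
\end{lemma}

\subsubsection{Gaussian Matrices}
Let $B_1,\ldots,B_n$ be $d_1\times d_2$ matrices, let $z_1,\ldots,z_n$ be independent real standard Gaussians, and put $X=\sum_iz_iB_i$. Integrating the tail bound of \cite[Theorem 4.1.1]{T15} gives
\begin{equation}\label{eq_nck}
\bE\|X\|^2\le2\big(1+\ln(d_1+d_2)\big)\max\Big\{\Big\|\sum_iB_i^\dagger B_i\Big\|,\Big\|\sum_iB_iB_i^\dagger\Big\|\Big\}.
\end{equation}
The following consequence is proved in Appendix \ref{ap_gauss}.

\begin{lemma}\label{le_chaos}
Suppose $\|\sum_iB_i^\dagger B_i\|\le1$ and $\|\sum_iB_iB_i^\dagger\|\le\theta\le1$. Suppose also that $M=\sum_{i,j}\ket j\bra i\otimes B_i^\dagger B_j$ satisfies $\|M\|\le\theta$. If $\Lambda\ge2(1+\ln(d_1+(n+1)d_2))$, then
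\[
\bE\big\|X^\dagger X-\bE X^\dagger X\big\|\le4\Lambda\sqrt\theta .
\]
\end{lemma}

\section{Model and Definitions}\label{sec_model}

Let $\Sigma$ be an alphabet of size $q\ge2$, and let $\cH=(\mathbb C^q)^{\otimes N}$ have the basis $\{\ket x:x\in\Sigma^N\}$. Throughout, $0<\rho<1/2$ and
\[
g=1-2\rho,\qquad t=\lfloor\rho N\rfloor,\qquad \Delta=N-2t\ge gN .
\]

\begin{definition}\label{def_channel}
An adversary for the {\em $\rho$-quantum AWTP channel} ($\rho$-QAWTP channel) consists of a memory $\cZ$ and a channel $\cA(\omega)=\sum_uE_u\omega E_u^\dagger$ on $\cH\otimes\cZ$, with $\sum_uE_u^\dagger E_u=I$. Each $E_u$ acts as the identity on the components outside some set $S_u\subseteq[N]$ of size $t$.
\end{definition}

The set $S_u$ may depend on $u$, and this covers adaptive corruption. Suppose that Eve repeatedly operates on her memory and the components that she holds, and makes a measurement to select the next component. For each sequence of outcomes, the resulting Kraus operators act only on her memory and the selected components. Her view is the final state of $\cZ$.

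\begin{definition}\label{def_code}
A {\em $\delta$-QAWTP code} of dimension $K$ consists of a channel $\enc$ from $\cM=\mathbb C^K$ to $\cH$ and a channel $\dec$ from $\cH$ to $\cM$, with the following property. There is a state $\tau$ on $\cH$ such that for every adversary $\cA$ and every state $\omega$ on $\cM\otimes\cZ$,
\begin{equation}\label{eq_security}
\frac12\big\|(\dec\circ\cA\circ\enc)(\omega)-(\id_\cM\otimes\cA_\tau)(\omega)\big\|_1\le\delta,
\end{equation}
where $\cA_\tau(X)=\Tr_\cH\,\cA(\tau\otimes X)$.
\end{definition}

In the second state of (\ref{eq_security}), the message is untouched and Eve has attacked a dummy codeword. The definition implies the usual two requirements.
\begin{itemize}
\item {\bf Secrecy:} For any two messages, Eve's views are within trace distance $2\delta$.
\item {\bf Reliability:} Bob's output, together with any reference system that Eve does not hold, is within trace distance $\delta$ of the input.
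\end{itemize}
Our upper bounds use reliability only.

\begin{definition}
A rate $R$ is {\em achievable} if there are $\delta_N$-QAWTP codes of length $N$ and dimension $K_N$, with $\delta_N\to0$ and $\liminf\frac1N\ln K_N\ge R$. The {\em secrecy capacity} $\bC(q,\rho)$ is the supremum of achievable rates.
\end{definition}

Dividing by $\ln q$ gives the normalization used in \cite{WS}.

\section{A Bound on the Rate of QAWTP Codes}\label{sec_bound}

Fix $0<p<1/2$ and write $\bar p=1-p$. For $v>0$ and $\gamma>0$ define
\begin{align*}
m(v)&=(\bar p+pv)\,h\Big(\frac{pv}{\bar p+pv}\Big)=\bar p\ln\Big(1+\frac{pv}{\bar p}\Big)+pv\ln\Big(1+\frac{\bar p}{pv}\Big),\\
L(p,\gamma)&=\min_{0<v\le1}\Big\{\gamma\ln\frac1v+m(v)\Big\}.
\end{align*}
Thus $L(p)=L(p,1-2p)$ and $m(1)=h(p)$. The function
\begin{equation}\label{eq_slope}
v\,m'(v)=pv\ln\Big(1+\frac{\bar p}{pv}\Big)
\end{equation}
is increasing, so $m$ is a convex function of $\ln v$.

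\begin{theorem}\label{the_upper}
Let $0<p<1/2$. For all $q\ge2$ and all $0<\epsilon<1-2p$ with $\epsilon\le1/2$,
\begin{equation}\label{eq_upper}
\bC(q,p)\le\bQ(\cD_{p,q})\le(1-2p)\ln q-L(p,1-2p-\epsilon)+2q^{-\epsilon}.
\end{equation}
Moreover,
\[
\lim_{q\to\infty}\big[(1-2p)\ln q-\bQ(\cD_{p,q})\big]=L(p).
\]
We have $L(p)=h(p)$ for $p\le\rho^*$, and $L(p)<h(p)$ for $p>\rho^*$.
\end{theorem}

The proof has three steps. We pass from the adversary to the depolarizing channel, then from many channel uses to one use with quantum side information, and finally from quantum states to a real random variable.

\begin{lemma}\label{le_simulate}
If $p(1-q^{-2})<\rho$, then $\bC(q,\rho)\le\bQ(\cD_{p,q})$.
\end{lemma}

\begin{IEEEproof}
The channel $\cD_{p,q}^{\otimes N}$ applies a random Pauli operator, whose weight is at most $t$ with probability $1-o(1)$. Each Pauli operator of weight at most $t$ is an adversary. So a $\delta$-QAWTP code has error at most $\delta+o(1)$ over $\cD_{p,q}^{\otimes N}$.
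\end{IEEEproof}

For states $\omega,\sigma$ let
\begin{equation}\label{eq_chi}
\chi(\omega,\sigma)=\bH(\bar p\omega+p\sigma)-\bar p\,\bH(\omega)-p\,\bH(\sigma).
\end{equation}
For a pure state $\omega$ on $AFR$, with $A$ of dimension $q$, put
\[
D_F=\bD(\omega_{AF}\,\|\,(I/q)\otimes\omega_F),\qquad \chi_F=\chi(\omega_{AF},(I/q)\otimes\omega_F),
\]
and define $D_R$ and $\chi_R$ in the same way. Purity gives $\bH(AF)=\bH(R)$ and $\bH(AR)=\bH(F)$. Hence
\begin{equation}\label{eq_dual}
\bH(AF)-\bH(F)=\ln q-D_F,\qquad D_F+D_R=2\ln q .
\end{equation}
Let
\[
J(\omega)=(1-2p)(\ln q-D_F)+\chi_F-\chi_R .
\]

\begin{lemma}\label{le_telescope}
We have $\bQ(\cD_{p,q})\le\sup_\omega J(\omega)$, where the supremum is over all $F$, $R$ and pure $\omega$. If $F$ is trivial, then $\bQ(\cD_{p,q})\ge J(\omega)$.
\end{lemma}

\begin{IEEEproof}
Send $A$ through the channel, with output $B$ and environment $E$. By (\ref{eq_chi}),
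\[
\bH(BF)=\bar p\,\bH(AF)+p(\ln q+\bH(F))+\chi_F,
\]
and the same holds with $R$ in place of $F$. The state on $BEFR$ is pure, so $\bH(EF)=\bH(BR)$. Subtracting and using purity of $\omega$ and (\ref{eq_dual}), we obtain
\[
\bH(BF)-\bH(EF)=J(\omega).
\]
For trivial $F$, the second claim now follows from (\ref{eq_lsd}) with $n=1$. For an input of $n$ uses, put $F_i=B_1\cdots B_{i-1}E_{i+1}\cdots E_n$. Then
\[
\bH(B_1\cdots B_n)-\bH(E_1\cdots E_n)=\sum_{i=1}^n\big[\bH(B_iF_i)-\bH(E_iF_i)\big].
\]
The $i$th term equals $J(\omega)$, where $\omega$ purifies the joint state of the $i$th input and $F_i$. So the sum is at most $n\sup J$.
\end{IEEEproof}

\begin{lemma}\label{le_classical}
Let $\omega,\sigma$ be states with $\omega\le c\sigma$. There is a random variable $W\ge1/c$ with
\[
\bE W\le1,\qquad \bD(\omega\|\sigma)=\bE\ln\frac1W,\qquad \chi(\omega,\sigma)=h(p)-\bE\,m(W).
\]
\end{lemma}

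\begin{IEEEproof}
The function $f(r)=\Tr(\omega-r\sigma)_+=\max_{0\le P\le I}\Tr\,P(\omega-r\sigma)$ is convex on $\mathbb R$. It equals $1-r$ for $r\le0$, and $0$ for $r\ge c$. Its second derivative is therefore a probability measure on $[0,c]$. If $Z$ has this law, then $f(r)=\bE(Z-r)_+$ and $\bE Z=f(0)=1$. For $r>0$ we also have
\[
\Tr(\sigma-r\omega)_+=rf(1/r)+1-r=\bE(1-rZ)_+ .
\]
Lemma \ref{le_frenkel} now gives
\[
\bD(\omega\|\sigma)=\bE\int_1^\infty\Big(\frac{(Z-r)_+}r+\frac{(1-rZ)_+}{r^2}\Big)dr=\bE[Z\ln Z-Z+1]=\bE\,Z\ln Z .
\]
Since $\Tr(\bar p\omega+p\sigma-r\sigma)_+=\bar pf((r-p)/\bar p)=\bE(\bar pZ+p-r)_+$, the same computation gives
\[
\bD(\bar p\omega+p\sigma\|\sigma)=\bE\,(\bar pZ+p)\ln(\bar pZ+p).
\]
Expanding the definitions shows that $\chi(\omega,\sigma)=\bar p\,\bD(\omega\|\sigma)-\bD(\bar p\omega+p\sigma\|\sigma)$. Using $\bE Z=1$, we obtain
\[
h(p)-\chi(\omega,\sigma)=\bE\big[(\bar pZ+p)\ln(\bar pZ+p)-\bar pZ\ln(\bar pZ)-p\ln p\big].
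\]
The expression in brackets is $Z\,m(1/Z)$ for $Z>0$, and is $0$ for $Z=0$. Define the law of $W$ by $\bE\,\phi(W)=\bE[Z\phi(1/Z);\,Z>0]$. This is a probability law because $\bE Z=1$, and $\bE W=\bP[Z>0]\le1$. The other claims are the identities above.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{the_upper}]
The first inequality of (\ref{eq_upper}) is Lemma \ref{le_simulate} with $\rho=p$. For the second, fix a pure state on $AFR$. By (\ref{eq_twirl}), Lemma \ref{le_classical} applies with $c=q^2$ on both sides, and gives random variables $W_F$ and $W_R$.

Since $m$ is convex in $\ln v$, Jensen's inequality gives
\begin{equation}\label{eq_chiF}
\chi_F=h(p)-\bE\,m(W_F)\le h(p)-m(e^{-D_F}).
\end{equation}

For the other side we claim that
\begin{equation}\label{eq_pointwise}
m(v)\le\epsilon\ln(q^2v)+(1+v)q^{-\epsilon}\qquad\text{for all }v\ge q^{-2}.
\end{equation}
If $v\le1/q$, then $\ln(1+u)\le\sqrt u$ gives $m(v)\le2\sqrt{p\bar pv}\le q^{-1/2}\le q^{-\epsilon}$, and the logarithm in (\ref{eq_pointwise}) is nonnegative. If $v>1/q$, then
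\[
m(v)\le1+\ln(1+v)\le\epsilon\ln q+(1+v)q^{-\epsilon},
\]
where the last step is $1+\ln u\le u$ at $u=(1+v)q^{-\epsilon}$. As $q<q^2v$, this proves (\ref{eq_pointwise}).

By (\ref{eq_dual}), $\bE\ln(q^2W_R)=2\ln q-D_R=D_F$. Taking expectations in (\ref{eq_pointwise}) gives
\begin{equation}\label{eq_chiR}
\chi_R\ge h(p)-\epsilon D_F-2q^{-\epsilon}.
\end{equation}
From (\ref{eq_chiF}) and (\ref{eq_chiR}),
\[
J(\omega)\le(1-2p)\ln q-\big[(1-2p-\epsilon)D_F+m(e^{-D_F})\big]+2q^{-\epsilon}.
\]
Since $D_F\ge0$, the bracket is at least $L(p,1-2p-\epsilon)$. Lemma \ref{le_telescope} now proves (\ref{eq_upper}).

The function $L(p,\gamma)$ is concave in $\gamma>0$, and so is continuous. Letting $q\to\infty$ and then $\epsilon\to0$ in (\ref{eq_upper}) shows that the lower limit of the loss is at least $L(p)$. In the other direction, take $F$ trivial and $\omega_A$ maximally mixed on a subspace of dimension $k$. Then $W_F=k/q$ is constant and $\chi_R\le h(p)$, so
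\[
\bQ(\cD_{p,q})\ge(1-2p)\ln q-\Big[(1-2p)\ln\frac qk+m\Big(\frac kq\Big)\Big].
\]
Let $v$ attain the minimum in $L(p)$ and take $k=\lceil vq\rceil$. The bracket tends to $L(p)$.

Finally, by convexity in $\ln v$, the minimum in $L(p)$ is attained at $v=1$ if and only if $1-2p\ge m'(1)=p\ln\frac1p$. This condition is $\frac1p-\ln\frac1p\ge2$, that is, $p\le\rho^*$.
\end{IEEEproof}

\section{QAWTP Code Construction}\label{sec_code}

The construction has two building blocks. The first turns any set of classical words into a quantum code, whose error is controlled by four counting parameters. The second is a set of words for which all four are small.

\subsection{Codes from a Set of Words}

Let $\Omega\subseteq\Sigma^N$ be nonempty, and let $\cG\subseteq\Omega\times\Sigma^N$ be a set of pairs that we call {\em good}. For a word $a\in\Sigma^S$ on a set $S\subseteq[N]$, let $n(a)$ be the number of $x\in\Omega$ with $x_S=a$.

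A {\em substitution} is a triple $\alpha=(S,a,b)$ with $|S|=t$, $a,b\in\Sigma^S$ and $n(a)>0$. It describes reading $a$ on $S$ and writing $b$ in its place. Put $\Omega_\alpha=\{x\in\Omega:x_S=a\}$ and $n_\alpha=|\Omega_\alpha|$. For $x\in\Omega_\alpha$, let $\alpha(x)$ be $x$ with $x_S$ replaced by $b$. Probabilities over $\Omega_\alpha$ refer to the uniform distribution. Define
\begin{align*}
\beta&=\max_\alpha\ \bP_{x\in\Omega_\alpha}\big[(x,\alpha(x))\notin\cG\big],&
\mu&=\max_{y}\sum_{\alpha}\ \sum_{\substack{x\in\Omega_\alpha:\ \alpha(x)=y\\ (x,y)\in\cG}}\frac1{n_\alpha},\\
\nu&=\max_{y,\ |S|=t}\ \sum_{\substack{x\in\Omega\\ x_{S^c}=y_{S^c}}}\frac1{n(x_S)},&
\kappa&=\max_{\alpha,\,y}\sum_{|H|=N-t}\bP_{x\in\Omega_\alpha}\big[\alpha(x)_H=y_H\big].
\end{align*}
Here $y$ ranges over $\Sigma^N$. The parameter $\nu$ governs the rate when Bob knows the corrupted set, and $\mu$ governs it when he does not. The parameter $\kappa$ bounds the chance that Eve moves the word close to a fixed target.

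Let $\cI$ be a Hilbert space with one basis vector $\ket\alpha$ for each substitution. For $x\in\Omega$ define
\[
A_x=\sum_{\substack{\alpha:\ x\in\Omega_\alpha\\ (x,\alpha(x))\in\cG}}n_\alpha^{-1/2}\,\ket{\alpha(x)}\bra\alpha,\qquad G=\sum_{x\in\Omega}A_x^\dagger A_x .
\]

\begin{framed}
\noindent{\bf Code generation:} Draw independent real standard Gaussians $z_{x,k}$, for $x\in\Omega$ and $k\in[K]$. Their values are fixed and public. Put
\[
V=|\Omega|^{-1/2}\sum_{x,k}z_{x,k}\ket x\bra k,\qquad T=\sum_{x,k}z_{x,k}A_x\otimes\bra k,\qquad X=T(I+G)^{-1/2}.
\]
Here $V:\cM\to\cH$ and $T,X:\cI\otimes\cM\to\cH$. Let $V=V_0|V|$ and $X=U|X|$ be the polar decompositions.

\medskip
\noindent{\bf Encoding:} Alice applies $V_0$, which is shown below to be an isometry.

\medskip
\noindent{\bf Decoding:} Bob applies $U^\dagger$ and discards $\cI$. That is,
\[
\dec(\omega)=\Tr_\cI(U^\dagger\omega U)+\Tr\big((I-UU^\dagger)\omega\big)\ket1\bra1 .
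\]
\end{framed}

\begin{lemma}[Secrecy and Reliability]\label{le_code}
Let $N\ge2$ and $\theta=\max\{\beta,K\mu,K\nu,\kappa\}$. There is a $\delta$-QAWTP code of dimension $K$ with
\[
\delta=124\,(N\ln q)^{1/2}\,\theta^{1/4}.
\]
\end{lemma}

\begin{IEEEproof}
Put $\Lambda=16N\ln q$ and $\epsilon=\Lambda^{1/2}\theta^{1/4}$, so that $\delta=31\epsilon$. The claim is trivial if $\delta\ge1$, so assume $\delta<1$. Then $\beta\le\theta\le\epsilon<1/31$. Since $\nu\ge q^{-N}$ we have $K\le q^N$. Also $\dim\cI\le2^Nq^{2t}\le q^{2N}$. It follows that $\Lambda$ bounds the logarithmic factors in the uses of (\ref{eq_nck}) and Lemma \ref{le_chaos} below.

Define $A'_x$ and $T'$ in the same way as $A_x$ and $T$, but using the pairs that are not good. For $\alpha=(S,a,b)$ put $w_\alpha=n_\alpha/|\Omega|$. The definitions give, for all $\psi\in\cM$,
\begin{equation}\label{eq_T}
\ket b\bra a_S\,V\psi=\sqrt{w_\alpha}\,(T+T')(\ket\alpha\otimes\psi).
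\end{equation}
Let $P_S$ be the projector onto the span of the substitutions with set $S$. Two such substitutions that apply to the same $x$ and give the same output are equal. So $P_SGP_S$ is diagonal, and $1-\beta\le G_{\alpha\alpha}\le1$ for all $\alpha$.

\smallskip
{\em Step 1: the pairs that are not good.} Apply (\ref{eq_nck}) to the direct sum, over all $S$, of the restrictions of $T'$ to the range of $P_S$. In the block of $S$, the two variance matrices are
\[
\sum_xP_SA_x'^\dagger A'_xP_S\otimes I_\cM\qquad\text{and}\qquad K\sum_xA'_xP_SA_x'^\dagger .
\]
Both are diagonal. Their entries are at most $\beta$ and $K\nu$, respectively. Hence
\begin{equation}\label{eq_bad}
\bE\max_S\|T'P_S\|^2\le\Lambda\theta .
\end{equation}

\smallskip
{\em Step 2: the good pairs.} We check the hypotheses of Lemma \ref{le_chaos} for the coefficients $B_{x,k}=A_x(I+G)^{-1/2}\otimes\bra k$ of $X$. First,
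\[
\sum_{x,k}B_{x,k}^\dagger B_{x,k}=G(I+G)^{-1}\otimes I_\cM\le I,\qquad \sum_{x,k}B_{x,k}B_{x,k}^\dagger\le K\sum_xA_xA_x^\dagger .
\]
The last matrix is diagonal, with entries at most $K\mu$.

Up to the order of tensor factors, the matrix $M$ of Lemma \ref{le_chaos} is the tensor product of the swap on $\cM\otimes\cM$ with $(I+G)^{-1/2}M_1(I+G)^{-1/2}$, where
\[
M_1=\sum_{x,x'}\ket{x'}\bra x\otimes A_x^\dagger A_{x'} .
\]
So $\|M\|\le\|M_1\|$. The matrix $M_1$ is symmetric with nonnegative entries. Its entry in row $(x',\alpha)$ and column $(x,\alpha')$ is at most $(n_\alpha n_{\alpha'})^{-1/2}$, and is zero unless $x\in\Omega_\alpha$, $x'\in\Omega_{\alpha'}$ and $\alpha(x)=\alpha'(x')$. Given $x'$ and $\alpha(x)$, such an $\alpha'$ is determined by the complement $H$ of its set, and $\alpha(x)_H=x'_H$. For the positive vector $f(x,\alpha)=\sqrt{n_\alpha}$ we therefore have
\[
\frac{(M_1f)(x',\alpha)}{f(x',\alpha)}\le\frac1{n_\alpha}\sum_{x\in\Omega_\alpha}\big|\{H:|H|=N-t,\ \alpha(x)_H=x'_H\}\big|\le\kappa .
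\]
The Schur test gives $\|M_1\|\le\kappa$. By Lemma \ref{le_chaos},
\begin{equation}\label{eq_good}
\bE\big\|X^\dagger X-G(I+G)^{-1}\big\|\le4\Lambda\sqrt\theta .
\end{equation}

\smallskip
{\em Step 3: fixing the code.} By Markov's inequality, we can fix the $z_{x,k}$ so that the quantities in (\ref{eq_bad}) and (\ref{eq_good}) are at most three times the stated bounds. For positive semidefinite matrices, $\|\sqrt Y-\sqrt{Y'}\|\le\|Y-Y'\|^{1/2}$ \cite[Theorem X.1.1]{B97}. Hence
\[
\big\||X|-G^{1/2}(I+G)^{-1/2}\big\|\le\sqrt{12}\,\epsilon .
\]
Let $c\in\cI\otimes\cM\otimes\cZ$ satisfy $P_Sc=c$ for some $S$. Then $\|(I+G)^{1/2}c\|\le\sqrt2\|c\|$, and $U^\dagger Tc=|X|(I+G)^{1/2}c$. It follows that
\begin{equation}\label{eq_three}
\|U^\dagger Tc-G^{1/2}c\|\le5\epsilon\|c\|,\qquad\|T'c\|\le2\epsilon\|c\|,\qquad(1-\epsilon)\|c\|\le\|G^{1/2}c\|\le\|c\| .
\end{equation}
Also $\|Tc\|=\|U^\dagger Tc\|$, because $T$ and $X$ have the same range.

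Let $\psi\in\cM$ be a unit vector, fix any $S$, and take $c=\sum_{\alpha=(S,a,a)}\sqrt{w_\alpha}\ket\alpha\otimes\psi$. This is a unit vector, and $V\psi=(T+T')c$ by (\ref{eq_T}). So (\ref{eq_three}) gives $\big|\|V\psi\|-1\big|\le8\epsilon<1$. Therefore $V_0$ is an isometry and $\|V-V_0\|\le8\epsilon$.

\smallskip
{\em Step 4: an arbitrary adversary.} Let $\tau=|\Omega|^{-1}\sum_{x\in\Omega}\ket x\bra x$. By enlarging $\cZ$, it is enough to prove (\ref{eq_security}) for a pure state $\psi\in\cM\otimes\cZ$. Write $E_u=\sum_{a,b}\ket b\bra a_{S_u}\otimes e_{u,a,b}$, where $e_{u,a,b}$ acts on $\cZ$, and abbreviate $e_{u,\alpha}=e_{u,a,b}$ for $\alpha=(S_u,a,b)$. In the sums below, $\alpha$ ranges over the substitutions with set $S_u$. The ideal state in (\ref{eq_security}) is
\begin{equation}\label{eq_ideal}
\sum_{u}\sum_\alpha w_\alpha\,e_{u,\alpha}\psi\psi^\dagger e_{u,\alpha}^\dagger .
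\end{equation}
Put $c_u=\sum_\alpha\sqrt{w_\alpha}\ket\alpha\otimes e_{u,\alpha}\psi$. Then $\sum_u\|c_u\|^2=1$, because (\ref{eq_ideal}) has trace one. By (\ref{eq_T}), $E_uV\psi=(T+T')c_u$.

Let $\phi_u=U^\dagger E_uV_0\psi$ and $\tilde\phi_u=G^{1/2}c_u$. Using $\sum_uE_u^\dagger E_u=I$ and (\ref{eq_three}),
\[
\Big(\sum_u\|\phi_u-\tilde\phi_u\|^2\Big)^{1/2}\le8\epsilon+5\epsilon+2\epsilon=15\epsilon .
\]
Both $\sum_u\|\phi_u\|^2$ and $\sum_u\|\tilde\phi_u\|^2$ are at most one. So the operators $Y=\sum_u\Tr_\cI\,\phi_u\phi_u^\dagger$ and $\tilde Y=\sum_u\Tr_\cI\,\tilde\phi_u\tilde\phi_u^\dagger$ satisfy $\|Y-\tilde Y\|_1\le30\epsilon$.

Since $P_{S_u}GP_{S_u}$ is diagonal, $\tilde Y$ is the sum (\ref{eq_ideal}) with each term multiplied by $G_{\alpha\alpha}$. The ideal state is thus $\tilde Y$ plus a positive operator of trace at most $\epsilon$. The real output is $Y$ plus a positive operator of trace $1-\Tr\,Y\le31\epsilon$. The two states differ by at most $30\epsilon+\epsilon+31\epsilon=2\delta$ in trace norm.
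\end{IEEEproof}

\subsection{A Set of Words that Exposes Writing}

Let $g$ be below a sufficiently small absolute constant $g_0$, and let $q\ge g^{-15}$. The parameters are
\[
\ell=\ln\frac1g,\qquad\lambda=2\ell+6\ln\ell,\qquad\xi=\lambda e^{3-\lambda/2},\qquad\eta=\frac\xi{10},\qquad d=\Big\lceil\Big(\frac{11\lambda}\eta\Big)^2\Big\rceil,\qquad\zeta=e^{-\lambda/d}.
\]
For small $g_0$ we have $\lambda\ge150$ and $q\ge e^{7\lambda}=g^{-14}\ell^{42}$. The length $N$ is large in terms of $g$ and $q$. Let $\varphi(s)=\lambda s^2/(2N)$. The notation $e^{\pm u}$ stands for a factor in $[e^{-u},e^u]$.

We use a graph on $[N]$ in which each edge $ij$ carries a set of forbidden pairs of symbols. A symbol at $i$ {\em conflicts} with a symbol at $j$ if $ij$ is an edge and the pair is forbidden on it. Let $e(A)$ be the number of edges inside $A$, and $e(A,B)$ the number of edges between disjoint sets $A$ and $B$. The following lemma is proved in Appendix \ref{ap_constraints}.

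\begin{lemma}\label{le_constraints}
The graph and the forbidden pairs can be chosen with the following properties.
\begin{enumerate}
\item All degrees are at most $2d$, and $\zeta^{e(A)}=e^{-\varphi(|A|)\pm\eta N}$ for every $A\subseteq[N]$.
\item Let $j$ be a vertex, and for each neighbour $i$ let $U_i\subseteq\Sigma$ have at most two elements. The number of symbols at $j$ that conflict with no element of $U_i$ at $i$, for any neighbour $i$, is $q\,\zeta^{\sum_i|U_i|}e^{\pm\eta}$.
\end{enumerate}
\end{lemma}

Let $\Omega$ be the set of words without conflicts. A conflict-free word $a$ on a set $A$ can be extended one position at a time, and property 2 counts the choices at each step. So $\Omega$ is nonempty and
\begin{equation}\label{eq_count}
n(a)=q^{N-|A|}\zeta^{e([N])-e(A)}e^{\pm\eta N}=q^{N}\zeta^{e([N])}\cdot q^{-|A|}e^{\varphi(|A|)\pm2\eta N}.
\end{equation}

For $x\in\Omega$ and $y\in\Sigma^N$, call $C=\{i:x_i\ne y_i\}$ the {\em write set} of $(x,y)$. The pair is {\em good} if the following holds for every $A\subseteq C$ with $\xi N\le|A|\le N/3$: in the word $y$, more than $|A|$ positions outside $C$ conflict with some position of $A$.

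\begin{lemma}[Writing Is Exposed]\label{le_beta}
$\beta\le Ne^{-\xi N/2}$.
\end{lemma}

\begin{IEEEproof}
Fix $\alpha=(S,a,b)$, and let $x$ be uniform on $\Omega_\alpha$. The write set $C=\{i\in S:a_i\ne b_i\}$ does not depend on $x$. Let $A\subseteq C$ and $B\subseteq S^c$. We count the $x\in\Omega_\alpha$ for which $\alpha(x)$ has no conflict between $A$ and $B$, by extending $a$ one position at a time. When a position $j\in B$ is filled, each of its neighbours $i\in A$ contributes the two-element set $U_i=\{a_i,b_i\}$. The count is thus at most $q^{N-t}\zeta^{e([N])-e(S)+e(A,B)}e^{\eta N}$. Divide by (\ref{eq_count}), and apply property 1 to $e(A,B)=e(A\cup B)-e(A)-e(B)$. This gives
\begin{equation}\label{eq_twosets}
\bP[\text{no conflict between $A$ and $B$}]\le e^{2\eta N}\zeta^{e(A,B)}\le\exp\Big(5\eta N-\frac{\lambda|A||B|}N\Big).
\end{equation}
Let $\Gamma(A)$ be the set of positions of $S^c$ that conflict with $A$ in $\alpha(x)$. For $\xi N\le s\le N/3$, let $p_s$ be the probability that some $A\subseteq C$ of size $s$ has $|\Gamma(A)|\le s$. We show that $p_s\le e^{5\eta N-s}$. Note that $|S^c|\ge N/2$.

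Suppose first that $s\ge N/\lambda^2$. If $|\Gamma(A)|\le s$, then some $B\subseteq S^c$ of size $|S^c|-s\ge N/6$ has no conflict with $A$. A union bound over $A$ and $B$ gives
\[
p_s\le\binom Ns^2e^{5\eta N-\lambda s/6}\le e^{5\eta N}\big(e^2\lambda^4e^{-\lambda/6}\big)^s\le e^{5\eta N-s},
\]
where the last step uses $\lambda\ge150$.

Now suppose that $s<N/\lambda^2$, and fix $A$. Form a random set $B$ by deleting each position of $S^c$ independently with probability $1/\lambda$. If $|\Gamma(A)|\le s$, then $B$ avoids $\Gamma(A)$ with probability at least $\lambda^{-s}$. Averaging (\ref{eq_twosets}) over $B$ gives
\[
\bP[|\Gamma(A)|\le s]\le\lambda^se^{5\eta N}\Big(1-\big(1-\tfrac1\lambda\big)\big(1-e^{-\lambda s/N}\big)\Big)^{N/2}\le\lambda^se^{5\eta N}e^{-(\lambda-2)s/2}.
\]
Here we used $1-e^{-u}\ge(1-\frac1\lambda)u$ for $0\le u\le\frac1\lambda$. There are at most $(e/\xi)^s$ sets $A$, so
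\[
p_s\le e^{5\eta N}\big(\lambda e^{2-\lambda/2}/\xi\big)^s=e^{5\eta N-s}.
\]
Summing over $s$ gives $\beta\le Ne^{5\eta N-\xi N}=Ne^{-\xi N/2}$.
\end{IEEEproof}

\begin{lemma}[Few Write Sets]\label{le_list}
For every $y$ and $c$, the good pairs $(x,y)$ have at most $2e^{2h(\xi)N}$ distinct write sets of size $c$.
\end{lemma}

\begin{IEEEproof}
Let $C$ and $C'$ be two such sets, and put $A=C\setminus C'$. Outside $C'$, the word $y$ agrees with a word of $\Omega$ and has no conflicts. So every position outside $C$ that conflicts with $A$ lies in $C'\setminus C$, which has size $|A|$. Since $C$ comes from a good pair, either $|A|<\xi N$ or $|A|>N/3$. Call the two sets {\em near} or {\em far} accordingly.

Three pairwise far sets would satisfy
\[
|C_1\cup C_2\cup C_3|\ge\sum_{i<j}\big(c-|C_i\cap C_j|\big)>N,
\]
which is impossible. A maximal family of pairwise far sets thus has at most two members, and every other set is near one of them. A set near $C$ is obtained by removing fewer than $\xi N$ positions and adding as many. This can be done in at most $e^{2h(\xi)N}$ ways.
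\end{IEEEproof}

\subsection{Secrecy Capacity}

\begin{lemma}[Rate Parameters]\label{le_rate}
For the above $\Omega$ and $\cG$,
\[
\max\{\mu,\nu\}\le2e^{(2h(\xi)+5\eta)N}\Big(\frac{e^{\lambda/2}}q\Big)^{\Delta},\qquad\kappa\le e^{-gN}.
\]
\end{lemma}

\begin{IEEEproof}
Fix $y$ and sets $C\subseteq S$ with $|S|=t$ and $|C|=t-r$. Here $r$ is the number of positions that are read but not changed. We have $\varphi(N-t)-\varphi(t)=\lambda\Delta/2$ and $\varphi(N-t+r)-\varphi(N-t)\le\lambda r$. The sum below has $n(y_{C^c})$ terms, so (\ref{eq_count}) gives
\begin{equation}\label{eq_row}
\sum_{x\in\Omega:\ x_{C^c}=y_{C^c}}\frac1{n(x_S)}\le e^{4\eta N}\Big(\frac{e^{\lambda/2}}q\Big)^\Delta\Big(\frac{e^\lambda}q\Big)^r .
\end{equation}
The case $C=S$ bounds $\nu$.

To bound $\mu$, group the pairs $(\alpha,x)$ by the write set $C$ of $(x,y)$ and the set $S$ of $\alpha$. The substitution is determined by $S$, $x$ and $y$. For each $r$, Lemma \ref{le_list} bounds the number of sets $C$, and each of them lies in at most $\binom Nr$ sets $S$. The bound on $\mu$ follows from (\ref{eq_row}) and
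\[
\sum_r\binom Nr\Big(\frac{e^\lambda}q\Big)^r\le\exp\Big(\frac{Ne^\lambda}q\Big)\le e^{\eta N}.
\]

For $\kappa$, fix $\alpha=(S,a,b)$ and let $x$ be uniform on $\Omega_\alpha$. Given all other symbols, a symbol $x_j$ with $j\notin S$ is uniform on at least $q\zeta^{2d}e^{-\eta}\ge e^{4\lambda}$ values, by property 2. So any $k$ symbols outside $S$ take prescribed values with probability at most $e^{-4\lambda k}$. If $|H|=N-t$ and $|S\setminus H|=j$, then $|H\setminus S|=\Delta+j$. Therefore
\[
\kappa\le\sum_j\binom tj\binom{N-t}{\Delta+j}e^{-4\lambda(\Delta+j)}
=e^{-2\lambda\Delta}\sum_j\binom tje^{-2\lambda j}\binom{N-t}{\Delta+j}e^{-2\lambda(\Delta+j)}
\le e^{-2\lambda\Delta}\big(1+e^{-2\lambda}\big)^N .
\]
This is at most $e^{-gN}$, because $\Delta\ge gN$ and $e^{-2\lambda}\le g$.
\end{IEEEproof}

\begin{theorem}\label{the_code}
There is an absolute constant $g_0>0$ with the following property. Let $0<g=1-2\rho\le g_0$ and $q\ge g^{-15}$. For all large $N$, the $\rho$-QAWTP channel has a $\delta$-QAWTP code with $\delta=e^{-\Omega(N)}$ and
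\[
\frac{\ln K}N\ge g\Big(\ln q-\ln\frac1g-4\ln\ln\frac1g\Big).
\]
The constant in the exponent of $\delta$ depends on $g$.
\end{theorem}

\begin{IEEEproof}
We have $\lambda/2=\ell+3\ln\ell$ and $\xi=e^3\lambda g/\ell^3$. Also $h(\xi)\le\xi\ln(e/\xi)\le\xi\lambda/2$. So $2h(\xi)+5\eta=O(g/\ell)$, which is at most $g$ if $g_0$ is small. Let $R=g(\ln q-\ell-4\ln\ell)>0$ and $K=\lceil e^{RN}\rceil$. By Lemma \ref{le_rate} and $\Delta\ge gN$,
\[
K\max\{\mu,\nu\}\le4\exp\big(gN(1-\ln\ell)\big)\le4e^{-gN}.
\]
By Lemmas \ref{le_beta} and \ref{le_rate}, $\beta$ and $\kappa$ are also exponentially small. Lemma \ref{le_code} gives the code.
\end{IEEEproof}

From now on we take $g_0\le1/10$.

\begin{theorem}\label{the_capacity}
Let $0<\rho<1/2$ and $g=1-2\rho$.
\begin{enumerate}
\item All limit points of $g\ln q-\bC(q,\rho)$ as $q\to\infty$ lie in $[L(\rho),h(\rho)]$. In particular, for $\rho\le\rho^*$,
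\[
\bC(q,\rho)=g\ln q-h(\rho)+o(1).
\]
\item If $g\le g_0$, these limit points lie in $\big[g\ln\frac1g,\ g\ln\frac1g+4g\ln\ln\frac1g\big]$.
\item If $q<1/g$, then $\bC(q,\rho)=0$. If $g\le g_0$ and $q\ge g^{-15}$, then
\[
0<g\Big(\ln q-\ln\frac1g-4\ln\ln\frac1g\Big)\le\bC(q,\rho)\le g\Big(\ln q-\frac12\ln\frac1g\Big).
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Take $\Omega=\Sigma^N$ and call every pair good. Then $\beta=0$ and $n_\alpha=q^{N-t}$, and each of $\mu,\nu,\kappa$ is at most
\[
\binom Ntq^{-\Delta}\le e^{(h(\rho)-g\ln q)N}.
\]
Lemma \ref{le_code} gives $\bC(q,\rho)\ge g\ln q-h(\rho)$. The other bound is Theorem \ref{the_upper}.

2) The upper end is Theorem \ref{the_code}. For the lower end, evaluate (\ref{eq_slope}) at $p=\rho$ and $v=g$. The value is at least $\rho g\ln\frac1g$, which exceeds $g$ when $g\le1/10$. By convexity in $\ln v$, the minimum defining $L(\rho)$ is then attained at some $v<g$. Since $m\ge0$, we obtain $L(\rho)\ge g\ln\frac1g$.

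3) For $p=\frac q{2(q+1)}$ we have $p(1-q^{-2})=\frac{q-1}{2q}$, which is less than $\rho$ when $q<1/g$. Lemmas \ref{le_known} and \ref{le_simulate} then give $\bC(q,\rho)=0$. If $q\ge1/g$, let $w$ increase to $\rho$ in the same lemmas. The corresponding $p$ stays below $1/2$, because $q^{-2}<g$. We obtain
\[
\bC(q,\rho)\le g\ln q-\frac12h(g)+\rho\ln\frac{q^2}{q^2-1}.
\]
The last term is at most $g^2$, while $\frac12h(g)\ge\frac g2\ln\frac1g+\frac g2(1-g)$. This proves the upper bound for $g\le1/10$. The lower bound is Theorem \ref{the_code}.
\end{IEEEproof}

\section{QAWTP Codes and 1-round SMT}\label{sec_smt}

In 1-round quantum SMT, Alice sends one quantum system over each of $N$ wires, and an adaptive adversary controls up to $t$ wires. We consider protocols in which all wires have the same dimension $q$. The {\em transmission rate} is $N\ln q/\ln K$, where $K$ is the dimension of the message. As in the classical correspondence of \cite{WS}, sending each component of a QAWTP code over its own wire gives a protocol with the same secrecy and reliability. If the components are given to $N$ parties, the code is a robust sharing scheme for a quantum secret \cite{CGS05}.

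\begin{corollary}\label{cor_smt}
Let $g>0$ be sufficiently small and $t=\lfloor(1-g)N/2\rfloor$. For all large $N$ there is a 1-round quantum SMT protocol with $\lceil15\log_2\frac1g\rceil$ qubits per wire, transmission rate at most $1.2/g$, and error and leakage $e^{-\Omega(N)}$. Conversely, a family of protocols with fixed wire dimension $q$, bounded transmission rate and vanishing error must have $\log_2q\ge\log_2\frac1g$.
\end{corollary}

\begin{IEEEproof}
For small $g$ and $q\ge g^{-15}$, the rate in Theorem \ref{the_code} is at least $0.9\,g\ln q$. This proves the first claim. The adversaries in Lemma \ref{le_simulate} apply Pauli operators to at most $t$ fixed wires, so they are SMT adversaries. The proof of part 3 of Theorem \ref{the_capacity} therefore shows that $\ln K=o(N)$ when $q<1/g$.
\end{IEEEproof}

Codes that obey the quantum Hamming bound need $\Omega(1/g)$ qubits per wire for the same task.

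\section{Concluding Remarks}

The quantum Hamming bound charges $h(\rho)$ per component for not knowing the positions of the errors. In large dimension this is the true cost for $\rho\le\rho^*$, for random and adversarial errors alike. Near the no-cloning limit, a code can force an adaptive adversary to expose the positions that she writes to. The cost then falls to $(1+o(1))\,g\ln\frac1g$, which to leading order is the cost of depolarizing noise.

We leave four questions open. The first is the exact limiting loss of the adversarial channel for $\rho>\rho^*$. The second is the exponent, between $1$ and $15$, of the smallest dimension with positive capacity. The third is efficient encoding and decoding at a dimension that is polynomial in $1/g$ and independent of $N$. The fourth is whether such a dimension is enough against linear combinations of errors on different sets.

\appendices

\section{Proof of Lemma \ref{le_chaos}}\label{ap_gauss}

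Let $X'=\sum_jz'_jB_j$ be an independent copy of $X$. The pair $\big((X+X')/\sqrt2,(X-X')/\sqrt2\big)$ has the same law as $(X,X')$. With Jensen's inequality this gives
\[
\bE\|X^\dagger X-\bE X^\dagger X\|\le\bE\|X^\dagger X-X'^\dagger X'\|=\bE\|X^\dagger X'+X'^\dagger X\|\le2\,\bE\|X^\dagger X'\| .
\]
Condition on $X'$, and apply (\ref{eq_nck}) to $X^\dagger X'=\sum_iz_iB_i^\dagger X'$. One variance matrix is $X'^\dagger(\sum_iB_iB_i^\dagger)X'$, of norm at most $\theta\|X'\|^2$. The other is $YY^\dagger$, where $Y=\sum_i\bra i\otimes B_i^\dagger X'$. Hence
\[
\bE\|X^\dagger X'\|^2\le\Lambda\big(\theta\,\bE\|X'\|^2+\bE\|Y\|^2\big).
\]
By (\ref{eq_nck}), $\bE\|X'\|^2\le\Lambda$. Next, $Y=\sum_jz'_jY_j$ with $Y_j=\sum_i\bra i\otimes B_i^\dagger B_j$, and
\[
\sum_jY_jY_j^\dagger=\sum_iB_i^\dagger\Big(\sum_jB_jB_j^\dagger\Big)B_i\le\theta I,\qquad\sum_jY_j^\dagger Y_j=M^\dagger M\le\theta^2I .
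\]
So (\ref{eq_nck}) gives $\bE\|Y\|^2\le\Lambda\theta$. Altogether $\bE\|X^\dagger X'\|^2\le2\Lambda^2\theta$, and the lemma follows because $2\sqrt2\le4$.

\section{Proof of Lemma \ref{le_constraints}}\label{ap_constraints}

\subsection{The Graph}

Let $N\ge d$, and include each edge independently with probability $d/N$. For a fixed set $A$, the count $e(A)$ is binomial with variance at most $dN/2$. By Bernstein's inequality, it differs from its mean by more than $3N\sqrt d$ with probability at most $2e^{-3N}$. With probability $1-o(1)$, this happens for none of the $2^N$ sets.

The degree $k$ of a vertex has mean $\bar k\le d$ and variance at most $d$. If $k>2d$, then $k\le2(k-\bar k)^2/d$. So the expected number of edges at vertices of degree above $2d$ is at most $2N$, and with probability at least $3/4$ there are at most $8N$ such edges. Fix a graph for which both events hold, and delete these edges. All degrees are now at most $2d$, and for every $A$,
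\[
\Big|e(A)-\frac{d|A|^2}{2N}\Big|\le3N\sqrt d+8N+\frac d2\le11N\sqrt d\le\frac{\eta dN}\lambda .
\]
Multiplying by $\lambda/d$ gives property 1.

\subsection{The Forbidden Pairs}

For each edge $ij$ and each assignment of symbols to $i$ and $j$, forbid the assignment with probability $1-\zeta$, making all choices independently. Fix a vertex $j$ and sets $U_i$. The number of symbols counted in property 2 is binomial, with mean
\[
q\zeta^{\sum_i|U_i|}\ge q\zeta^{4d}=qe^{-4\lambda}.
\]
By the Chernoff bound, its relative deviation exceeds $\eta/2$ with probability at most $2\exp(-\eta^2qe^{-4\lambda}/12)$. A relative deviation of at most $\eta/2$ is a factor $e^{\pm\eta}$.

There are at most $q^2$ choices for each $U_i$, and so at most $q^{4d}$ choices in all. Since $\eta\ge e^{-\lambda/2}$, property 2 fails at $j$ with probability at most
\[
p_0=2\exp\big(4d\ln q-qe^{-5\lambda}/12\big).
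\]
We have $d\le31e^\lambda$ and $q/\ln q\ge e^{7\lambda}/(7\lambda)$. For $\lambda\ge150$ it follows that $p_0\le2q^{-d}$, and so $e\,p_0(2d+1)\le1$. Failure at $j$ depends only on the edges at $j$. It is therefore mutually independent of the failures at all vertices other than $j$ and its at most $2d$ neighbours. By the symmetric Lov\'asz local lemma \cite{AS}, property 2 holds at all vertices with positive probability.

\end{document}
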